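# Noisy Interactive Graph Search without the True Prior

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Noisy interactive graph search labels an object by asking fallible workers reachability questions about a tree of $n$ categories. The Bayesian algorithm of Cong et al. errs with probability at most $\varepsilon$ when targets follow the prior it is given. In practice, that prior is uniform or is learned from the algorithm's own labels. We ask how much accuracy is left.

When the algorithm uses one common error rate, we bound its error from above and below for every tree, positive prior and target. Under the uniform prior, the error on every target is then $O(\varepsilon\log n)$, improving the generic bound $\varepsilon n$. This holds even if the common rate is only an upper bound on the real error probabilities, and it is tight for each fixed rate. When the algorithm uses node-dependent rates, its error can be constant on $O(\varepsilon^{-3})$ nodes.

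Learning the prior can be worse. On certain stars of size exponential in a power of $1/\varepsilon$, all objects eventually receive the same label with high probability, even after a heavily weighted start at the true prior. For a fixed common rate, PageRank smoothing of the prior restores error $O(\varepsilon\log n)$ on every object.

**CCS CONCEPTS:** • Information systems → Crowdsourcing; • Theory of computation → Graph algorithms analysis.

**KEYWORDS:** Crowdsourcing; Interactive Graph Search; Prior Misspecification

## 1 INTRODUCTION

Many labeled datasets are organized by a hierarchy too large for any annotator to know. Interactive graph search (IGS), introduced by Tao et al. [15], lets a crowd label such data through yes/no questions. Each question asks whether an object belongs under a given category, and the answers lead to its most specific category, the *target*.

Cong et al. [3] extended IGS to workers who make mistakes. Their algorithm, OIGS, updates a posterior over the nodes, selects questions greedily, and stops when one node has posterior at least $1-\varepsilon$. Its accuracy guarantee requires the true distribution of targets. When that distribution is unknown, they suggest using the uniform distribution or the frequencies of the labels produced so far. In exact noiseless search, a wrong prior affects only the cost. Here it also affects the stopping decision.

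For example, suppose *instrument* has two children, *guitar* and *oud*, and the three nodes have priors $0.60$, $0.38$ and $0.02$. Let $\varepsilon=0.1$, and let both questions be equally noisy. OIGS would ask about *oud* only once *guitar* is no more likely than *oud*. By then *instrument* has posterior above $0.9$, and the search has stopped. Every oud is therefore mislabeled, however common ouds really are. If the prior is learned from these labels, the share of *oud* shrinks, which leaves room to ignore another category.

For OIGS, the only earlier bound we know for a fixed target is $\varepsilon$ divided by its prior, which is $\varepsilon n$ in the uniform case. The closest result is by Dereniowski et al. [5], for stronger queries that can test a single node directly. They show that, with the uniform prior, a threshold of order $\delta^2/\log^2(n/\delta)$ gives error $\delta$ on every target. Reachability queries bring a new difficulty: a leading wrong candidate can gain posterior from *correct* answers about its other branches. We control this gain with a supermartingale and show that a threshold of order $\delta/\log n$ suffices for a common error rate.

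The contributions are as follows.

- For a fixed common error rate, we give an explicit quantity that determines the error on any target $z$ under any positive prior $\pi$, up to constant factors and an additive $O(\varepsilon\log(1/\pi(z)))$ term (Section 3).
- Under the uniform prior and a fixed common rate, the worst error over trees and targets is $\Theta(\min\{1,\varepsilon\log n\})$. The upper bound has an absolute constant. With node-dependent rates, the loss can be polynomial in $n$ (Section 4).
- When the prior is learned from returned labels, starting from a large correct seed of weight $m$, the worst error after $N$ objects is $\Theta(\min\{1,\varepsilon(1+\log(N/m))\})$. For a common rate, smoothing removes the dependence on $N$ and needs no seed (Section 5).

## 2 PROBLEM DEFINITION

The hierarchy is a tree $T=(V,E)$ with $n\ge2$ nodes. A reachability query on a non-root node asks which *side* of the edge above it contains the target $z$. We therefore treat $T$ as undirected and identify queries with edges.

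OIGS receives a positive *working prior* $\pi$, a threshold $\varepsilon$, and a rate $e_q\in[0,1/2)$ for each edge $q$. Throughout, $0<\varepsilon\le0.1$ and $\kappa:=\varepsilon/(1-\varepsilon)$. The algorithm maintains the posterior $\mu$ computed from these inputs and returns $y$ as soon as $\mu(y)\ge1-\varepsilon$.

The *balance* $x$ of an edge is the posterior mass of its lighter side. Put $\theta_q=e_q(1-e_q)/(1-2e_q)^2$. The objective maximized in [3, Algorithm 1] simplifies to $1+x^2/(\theta_q+x(1-x))$. Hence OIGS selects an edge of least *score*

$$\frac1x+\frac{\theta_q}{x^2},$$

breaking ties arbitrarily. *Common-rate OIGS* uses the same rate $e\in(0,1/2)$ on every edge, and so selects a most balanced edge. We then write $R:=(1-e)/e$.

The noise is *exact* if answers are independently wrong with the rates given to the algorithm. It is *bounded* if each answer, given the target and the past, is wrong with probability at most the given rate. Bounded noise covers unknown error probabilities that vary with the node, the worker and the object.

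**Definition 1 (Target Error).** *For a fixed target $z$, $\operatorname{err}(z)$ is the probability that OIGS returns a node other than $z$.*

We use three known facts.

- **Average error.** Under exact noise, the stopping rule gives $\sum_z\pi(z)\operatorname{err}(z)\le\varepsilon$.
- **Cost** [3, Theorem 3]. OIGS asks at most $2\log_\alpha(1/\pi(z))$ queries in expectation, where $\alpha>1$ depends only on $\varepsilon$, the maximum degree and the largest rate. That proof fixes $z$ and uses only a lower bound on the expected increase of $\ln\mu(z)$. It thus applies to any working prior. It also applies to bounded noise, since correct answers raise $\mu(z)$ and wrong ones lower it. In particular, OIGS stops almost surely.
- **Ville's inequality** [17]. A nonnegative supermartingale starting at $a$ ever reaches $b>0$ with probability at most $a/b$.

For the analysis, let $w=\mu/\mu(z)$ and $W=w(V)=1/\mu(z)\ge1$. Let $S$ be the side of the selected edge that avoids $z$, and let $s=\mu(S)$. An answer multiplies the weights in $S$ by a factor $L$, equal to $e_q/(1-e_q)$ if the answer is correct and to its reciprocal otherwise. Under bounded noise $\mathbb E[L]\le1$, with equality under exact noise if $e_q>0$.

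**Table 1: Notation.**

| Notation | Description |
|---|---|
| $\pi,\ \mu,\ w$ | working prior, posterior, and posterior scaled so that $w(z)=1$ |
| $\kappa,\ R$ | $\varepsilon/(1-\varepsilon)$ and $(1-e)/e$ |
| $B_y$ | for $y\ne z$, the component of $T-y$ containing $z$ |
| $A_y$ | $V\setminus B_y$ |
| $\rho_y$ | $w(y)/w(B_y)$, with initial value $\rho_y(0)=\pi(y)/\pi(B_y)$ |

## 3 ERROR ON A FIXED TARGET

This section concerns common-rate OIGS. We first identify when the search abandons part of the tree, and then bound the probability that it abandons the target.

### 3.1 Cut-off Levels

Fix a node $y$. Its *branches* are the components of $T-y$, and an edge *belongs to* a branch if it has an end there. The *ratio* of branch $B$ after $t$ queries is $r_t(B)=w_t(B)/w_t(y)$. A query changes only the ratio of the branch to which it belongs, by a factor in $[1/R,R]$. The node $y$ is returned exactly when its ratios sum to at most $\kappa$.

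**Lemma 1.** *Let $U$ be a side of the selected edge. If $U'$ is a side of any edge, with $U\cap U'=\emptyset$ and $U\cup U'\ne V$, then $w(U')\le w(U)$. In particular, the selected edge belongs to a heaviest branch $B$ at $y$. If both of its ends lie in $B$, then $r_t(B)>1$.*

*Proof.* If $w(U')>w(U)$, then both $U'$ and its complement are heavier than $U$, so the other edge is more balanced. The second claim follows by taking $U$ to be the side avoiding $y$, and $U'$ to be another branch. Finally, if $r_t(B)\le1$, then the edge joining $y$ to $B$ has balance $\mu(B)$, whereas every edge inside $B$ has a side properly contained in $B$. □

Define the *cut-off level* of $y$ by

$$\lambda_y:=\sup\Big\{\lambda\ge0:\ \sum_{B}\min\{r_0(B),\lambda\}\le\kappa\Big\}\in(0,\infty],$$

where the sum is over the branches at $y$.

**Lemma 2.** *For every sequence of answers and every branch $B$ at $y$:*

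*(a) Once $r_t(B)\le\min\{r_0(B),\lambda_y\}$, no node of $B$ can be returned.*

*(b) If $y$ is returned, then $r_t(B)\le R\lambda_y$ at some time.*

*Proof.* (a) Only a largest ratio can change, so the second largest ratio never increases. Suppose an edge of $B$ is selected, and let $B'\ne B$. Then the ratio of $B'$ is at most $r_0(B')$. This is clear if it has never changed. Otherwise, $r_0(B')$ was a largest ratio just before its first change, and so bounds the second largest ratio from then on.

Now suppose $r_t(B)\le\min\{r_0(B),\lambda_y\}$, and consider the next selection of an edge of $B$. At that moment $B$ is heaviest, so the ratios sum to at most $\sum_{B'}\min\{r_0(B'),r_t(B)\}\le\kappa$. The search would already have stopped. Hence the ratio of $B$ never changes again. It is at most $\kappa<1$, so no node of $B$ is returned.

(b) Let $b=\min_t r_t(B)$. A branch $B'$ changes only when its ratio is at least $b$. Its ratio therefore always remains at least $\min\{r_0(B'),b/R\}$. When $y$ is returned, these quantities sum to at most $\kappa$, so $b/R\le\lambda_y$. □

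### 3.2 Error Bounds

Returning $y\ne z$ requires $\rho_y\ge1/\kappa$. The next lemma shows that progress in $\ln W$ pays for the expected growth of all these ratios together.

**Lemma 3.** *Under bounded noise, for any constants $\omega_y\in[0,1]$,*

$$\Phi:=\sum_{y\ne z}\omega_y\rho_y+8R\ln W$$

*is a nonnegative supermartingale.*

*Proof.* Consider one query. Both $S$ and $A_y$ are subtrees when $T$ is rooted at $z$, so there are three cases.

(i) If $y\in S$, then $\rho_y$ is multiplied by $L/(1-b+bL)$, where $b=w(S\cap B_y)/w(B_y)$. This function of $L$ is increasing and concave, and equals $1$ at $L=1$. So $\rho_y$ does not increase in expectation.

(ii) If $y\notin S$ and $S\subseteq A_y$, then $\rho_y$ is unchanged.

(iii) If $S\cap A_y=\emptyset$, then $\rho_y$ is multiplied by $1/(1-b_y+b_yL)$, where $b_y=s/\mu(B_y)\le1$.

In case (iii), Lemma 1 gives $\mu(A_y)\le s$, and disjointness gives $\mu(A_y)\le1-s$. Thus $\mu(B_y)\ge h:=\max\{s,1-s\}\ge1/2$. These nodes have total posterior at most $1-s\le h$. Summing over them,

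$$\sum\rho_yb_y\le\frac sh\le2s,\qquad \sum\rho_yb_y^2\le\frac{s^2}{h^2}\le4s^2. \tag{1}$$

It remains to show that the changes in case (iii), plus $8R\ln(1-s+sL)$, have nonpositive expectation. This expectation is affine in the probability of a wrong answer, so it suffices to check probabilities $0$ and $e$.

At probability $0$, put $\eta=1-1/R$. Then $1/(1-b\eta)-1\le Rb\eta$ for $b\in[0,1]$. By (1), case (iii) contributes at most $2Rs\eta$, while the logarithm contributes at most $-8Rs\eta$.

At probability $e$, put $\gamma=1-2e$ and $\sigma=e+\gamma b\in[e,1-e]$. The quantity $1-b+bL$ equals $\sigma/e$ with probability $e$, and $(1-\sigma)/(1-e)$ otherwise. As in [3, Eq. (11)],

$$\mathbb E\Big[\frac1{1-b+bL}\Big]-1=\frac{\gamma^2b^2}{\sigma(1-\sigma)}\le\frac{\gamma^2b^2}{e(1-e)}\le4R\gamma^2b^2.$$

By (1), case (iii) contributes at most $16R\gamma^2s^2$. Moreover, $-\mathbb E\ln(1-s+sL)$ is the relative entropy between Bernoulli distributions with means $e$ and $e+\gamma s$. By Pinsker's inequality it is at least $2\gamma^2s^2$. So the logarithm contributes at most $-16R\gamma^2s^2$. □

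Define the *exposure* of $z$, which depends only on $T$, $\pi$ and $\varepsilon$, by

$$\Gamma(z):=\sum_{y\ne z:\ \rho_y(0)\ge2}\lambda_y\,\rho_y(0).$$

**Theorem 1.** *For every tree, positive working prior and target, common-rate OIGS satisfies*

$$\frac{\min\{1,\Gamma(z)\}}{4R}\ \le\ \operatorname{err}(z)\ \le\ R\Big(\Gamma(z)+10\kappa\ln\frac1{\pi(z)}\Big).$$

*The upper bound holds under bounded noise, and the lower bound under exact noise.*

*Proof.* List the nodes by increasing distance from $z$. All nodes preceding $y$ lie in $B_y$. Hence $1+\rho_y(0)$ is at most the factor by which adding $y$ increases the prior mass of the list. Telescoping gives

$$\sum_{y\ne z}\ln(1+\rho_y(0))\le\ln\frac1{\pi(z)}. \tag{2}$$

For the upper bound, set $\omega_y=\min\{1,R\lambda_y/\kappa\}$. If $y\ne z$ is returned, then $\omega_y\rho_y\ge1/\kappa$ at some time. This follows from the stopping rule when $\omega_y=1$, and from Lemma 2(b) otherwise. Lemma 3 and Ville's inequality give $\operatorname{err}(z)\le\kappa\Phi_0$.

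Nodes with $\rho_y(0)\ge2$ contribute at most $R\Gamma(z)/\kappa$ to $\Phi_0$. The others contribute at most $2\ln(1/\pi(z))$, by (2) and the inequality $\rho\le2\ln(1+\rho)$ on $[0,2]$. Since $W_0=1/\pi(z)$ and $2+8R\le10R$, the upper bound follows.

For the lower bound, draw an independent infinite answer sequence for each edge in advance. Fix $y$ with $\rho_y(0)\ge2$. The answers on the edge joining $y$ to $B_y$ define a martingale that starts at $\rho_y(0)$ and is multiplied by $L$ at each step. Let $F_y$ be the event that it reaches at least $1/\lambda_y$ before falling below $1$.

By Lemma 1, $\rho_y$ follows this martingale as long as $\rho_y\ge1$. On $F_y$, either the search stops with $w(y)\ge w(z)$, or Lemma 2(a) applies to $B_y$. In both cases $z$ is not returned.

If $\lambda_y\rho_y(0)\ge1$, then $F_y$ is certain. Otherwise, optional stopping gives $\rho_y(0)\le1+\mathbb P(F_y)R/\lambda_y$, so $\mathbb P(F_y)\ge\lambda_y\rho_y(0)/(2R)$. The events $F_y$ concern distinct edges and are independent. Therefore

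$$\operatorname{err}(z)\ge1-\exp\Big(-\frac{\min\{1,\Gamma(z)\}}{2R}\Big)\ge\frac{\min\{1,\Gamma(z)\}}{4R}.\qquad\square$$

Theorem 1 shows that a small prior alone costs only a logarithmic factor. Any larger error is explained by heavy nodes at which the target's branch starts close to, or below, the cut-off level.

## 4 UNIFORM PRIOR

In this section $\pi(v)=1/n$ for every node.

### 4.1 Common Error Rate

Here $\Gamma(z)=0$, so Theorem 1 gives error at most $10R\kappa\ln n$. A separate argument for small rates removes the factor $R$.

**Theorem 2.** *Under the uniform prior and bounded noise, common-rate OIGS satisfies $\operatorname{err}(z)\le30\kappa\ln n$ for every tree, target and $e\in(0,1/2)$.*

*Proof.* Theorem 1 covers $R\le3$, so assume $R>3$, that is, $e<1/4$. For an edge $uy$ with $u$ nearer to $z$, let $X=w(y)/w(u)$. This is a supermartingale that starts at $1$ and moves between consecutive powers of $R$. Call a query a *trial* if its edge has $X=1$.

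We first show that

$$\operatorname{err}(z)\le2\kappa\,\mathbb E\sum_{\text{trials}}s. \tag{3}$$

Suppose $y$ is returned. Then $X>1$ at the end, so $X\ge R$ at all times after the last trial on $uy$. At that trial, let $r\ge1$ be the ratio of the branch $A_y$ at $u$, and let $r_1,r_2,\dots$ be the other ratios at $u$. By Lemma 1, $r_i\le r$.

Afterwards, another branch at $u$ can be queried only when its ratio is at least $X\ge R$. Its ratio therefore remains at least $\min\{r_i,1\}\ge r_i/r$. At the end,

$$\frac{w(B_y)}{w(u)}\ge1+\sum_i\frac{r_i}r\ge\frac{1+r+\sum_ir_i}{2r}=\frac1{2s},$$

where $s$ refers to the trial. So $X$ must rise from $1$ to at least $1/(2\kappa s)$. Given any trial, Ville's inequality bounds the probability of such a rise by $2\kappa s$. A union bound proves (3).

Next, let each trial start a *block* of queries, ending at the first answer after which $X\le1$ or $\mu(A_y)>1/2$. While $X>1$ and $\mu(A_y)\le1/2$, the edge $uy$ is the unique most balanced edge. Indeed, edges inside $A_y$ cut off less weight, and every other edge has a side that weighed at most $w(A_y)$ at the trial and has not changed since. The search cannot stop during this time, because posteriors outside $A_y$ are lower than at the trial. Thus a block queries one edge and contains one trial.

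A block multiplies $W$ by $1+s(X-1)$, where $X$ now denotes the final value. We have $X<1$ exactly when the first answer is correct, so

$$\phi:=\mathbb E(1-X)^+\ge(1-e)(1-1/R)=1-2e\ge\tfrac12.$$

Optional stopping gives $\mathbb E(X-1)^+\le\phi$. If $X>1$, then $\mu(A_y)>1/2$ gives $s(X-1)>1-2s$, and $X\ge3$ gives $s(X-1)\ge2s$. Hence $s(X-1)\ge1/2$. Since $\ln(1+x)\le5x/6$ for $x\ge1/2$,

$$\mathbb E\ln(1+s(X-1))\le-s\phi+\tfrac56s\phi\le-\frac s{12}.$$

Outside blocks, $\ln W$ does not increase in expectation, by Jensen's inequality. It starts at $\ln n$ and is nonnegative, so $\mathbb E\sum_{\text{trials}}s\le12\ln n$. Now (3) gives error at most $24\kappa\ln n$. □

The logarithm cannot be removed.

**Theorem 3.** *Let $z$ be the center of a star with $k\ge R$ leaves. Under the uniform prior and exact noise, common-rate OIGS satisfies*

$$\operatorname{err}(z)\ge1-k^{-\kappa/(4R^2)}.$$

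*Proof.* Draw all answers in advance, so that the leaf weights follow independent walks on the powers of $R$. *Segment $j$* of a walk runs from its first visit to $R^{-j}$ until its first visit to $R^{-j-1}$. Call it *bad* if it reaches at least $2kR^{-j}/\kappa$. Segments are independent. By optional stopping, each is bad with probability at least $\kappa(1-1/R)/(2kR)$.

Let $0\le j<\lfloor\log_Rk\rfloor$. OIGS always queries a heaviest leaf. Until every leaf has completed segment $j$, all leaves therefore weigh at least $R^{-j-1}\ge1/k$, and $z$ cannot be returned.

While a leaf in segment $j$ is above $R^{-j}$, all other leaves weigh at most $R^{-j}$. The other nodes then weigh at most $1+kR^{-j}\le2kR^{-j}$ in total. So the search stops before completing a bad segment.

Returning $z$ thus requires $k\lfloor\log_Rk\rfloor$ specified segments not to be bad. This has probability at most

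$$\exp\Big(-\frac{\kappa(R-1)}{2R^2}\lfloor\log_Rk\rfloor\Big)\le\exp\Big(-\frac{\kappa\ln k}{4R^2}\Big),$$

using $R-1\ge\ln R$ and $\lfloor x\rfloor\ge x/2$ for $x\ge1$. □

For a fixed rate, large $n$ and $\delta\le1/2$, a threshold of order $\delta/\log n$ is therefore necessary and sufficient for error $\delta$ on all trees and targets.

### 4.2 Node-Dependent Error Rates

One might expect the exact rate of each edge to make OIGS safer. For an individual target, the opposite can happen.

**Theorem 4.** *Consider OIGS with the uniform prior and arbitrary rates in $[0,1/2)$.*

*(a) Under bounded noise, $\operatorname{err}(z)$ is at most $\kappa$ times the expected number of distinct edges queried.*

*(b) For every $\varepsilon\le0.1$, there is an instance with exact noise and $O(\varepsilon^{-3})$ nodes in which $\operatorname{err}(z)>1/6$ and only $O(1/\varepsilon)$ distinct edges can be queried.*

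*Proof.* (a) Returning $y\ne z$ requires the product of the factors $L$ on the edge joining $y$ to $B_y$ to reach $1/\kappa$. Conditional on that edge being queried for the first time, this has probability at most $\kappa$. Sum over $y$.

(b) Let $J=\lceil1/(3\varepsilon)\rceil\ge4$, $R=4J$, $M=4R^2$ and $G=2M+1$. A *bag* is a star attached to the rest of the tree by its center. The target has $J$ neighbors called *gates*, each carrying two bags of $M$ nodes. The target also carries $12R$ *small* bags of $2R$ nodes each, totaling $6M$ nodes.

Edges between $z$ and gates have rate $e=1/(R+1)$, so $1/R<\theta<1/(R-2)$. All other rates are zero. Querying the attaching edge of a bag *removes* it by making its weights zero. Edges inside a bag are never selected, since the attaching edge is more balanced. The tree has $O(J^3)$ nodes, and at most $51J$ edges can be queried.

Draw the first answer on each gate edge in advance. Exactly one is wrong with probability $Je(1-e)^{J-1}\ge\frac4{17}\cdot\frac34>\frac16$. On this event, call that gate $y$. The run proceeds as follows.

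1. *Each gate edge is queried once, with one interruption described in step 2.* Outside that interruption, an unqueried gate edge cuts off weight $G$, every other edge cuts off at most $M$, and $2G\le W\le(J+3)G$. An unqueried gate edge thus has balance $x\ge1/(R-2)>\theta$ and score below $2/x$. All other scores exceed $2/x$.

2. *The bags of $y$ are removed immediately after the wrong answer.* They then weigh $RM$ each, while the remaining nodes have total weight $K\le(J+3)G\le RM$. Both sides of the attaching edge of a surviving bag of $y$ weigh at least $K$. Every other candidate edge has a side lighter than $K$.

3. *The bags of the other gates are removed next.* Each weighs $4R$, and $W\ge24R^2$ during this stage. Their score $W/(4R)$ beats that of the small bags. A gate edge cuts off less than $12R$, so its balance satisfies $x<1/(2R)<\theta/2$. Its score exceeds $3/x>W/(4R)$.

4. *The small bags are removed last.* Both sides of their attaching edges weigh more than $R$, whereas each gate edge cuts off at most $R$.

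Now $w(y)=R$, and the other nodes weigh $1+(J-1)/R<5/4\le\kappa R$ in total. So the search has stopped by this point. Since $w(y)\ge w(z)$ throughout, it has not returned $z$. □

The same workers satisfy bounded noise for the common rate $1/(R+1)$. By Theorem 2, withholding the individual rates reduces this target's error to $O(\varepsilon\log(1/\varepsilon))$.

## 5 LEARNED PRIOR

We now let objects arrive independently from a positive distribution $p$, and let OIGS learn its prior from its own labels.

### 5.1 Loss of Accuracy

We give the learner a favorable start. Its counts begin at $c_m=mp$, representing $m$ objects labeled in exactly the right proportions. For $t\ge m$, object $t+1$ is searched with $\pi_t=c_t/t$, and the count of the returned label increases by one. The noise is exact.

**Theorem 5.** *(a) For every tree, all rates and all $N\ge m$, object $N+1$ is mislabeled with probability at most*

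$$\varepsilon\Big(1+\ln\frac Nm\Big)+\frac32\sqrt{\frac nm}.$$

*(b) Let $5\varepsilon\le a\le1/2$ and $J=\lceil12/(\varepsilon a)\rceil$. Take a star on $2^J$ nodes whose center has probability $a$. For $j=1,\dots,J$, let group $j$ consist of $2^{j-1}$ leaves sharing probability $(1-a)/J$ equally. For any common rate, with probability tending to $1$ as $m\to\infty$, the following holds for all $j$: no object after number $2^{J-j}m$ receives a label in group $j$.*

*Proof.* (a) Let $b_t$ be the expected number of mislabeled objects up to time $t$, divided by $t$. Had all labels been correct, the expected total variation distance between $\pi_t$ and $p$ would be at most $\frac12\sum_v\sqrt{p(v)/t}\le\frac12\sqrt{n/t}$. Wrong labels add at most $b_t$. By the average error guarantee, the next object is mislabeled with probability at most $\varepsilon+b_t+\frac12\sqrt{n/t}$. Consequently,

$$b_{t+1}\le b_t+\frac{\varepsilon+\frac12\sqrt{n/t}}{t+1},\qquad b_m=0.$$

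Since $\frac1{2\sqrt t(t+1)}\le\frac1{\sqrt t}-\frac1{\sqrt{t+1}}$, we get $b_N\le\varepsilon\ln(N/m)+\sqrt{n/m}$. The claim follows.

(b) Let $o$ be the center. Call time $t$ *regular* if $\pi_t(o)\ge a/2$ and $\pi_t(v)\le2p(v)$ for all leaves $v$.

Under any target other than the leaf $v$, the ratio $w(v)/w(o)$ is a martingale. At a regular time, $v$ is therefore wrongly returned with probability at most $\kappa\pi_t(v)/\pi_t(o)\le\frac49\pi_t(v)$, using $\kappa\le2a/9$. So the next label is $v$ with probability at most $\frac{17}9p(v)$, and is $o$ with probability at least $\frac59a$.

Consider the slacks $c_t(o)-ta/2$ and $2tp(v)-c_t(v)$, stopped at the first irregular time. They start at $ma/2$ and $mp(v)$, and have drifts at least $a/18$ and $p(v)/9$. Their increments lie in intervals of length one. For such a process $Z$ with drift at least $\xi$, Hoeffding's lemma [10] makes $\exp(-8\xi Z)$ a supermartingale. It follows that $Z$ ever becomes negative with probability at most $\exp(-8\xi Z_m)$. By a union bound, all times are regular with probability tending to $1$.

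On this event, put $t_j=2^{J-j}m$ and use downward induction on $j$. Let $t\ge t_j$. For $\ell\ge1$, the count of group $j+\ell$ has been frozen since $t_{j+\ell}$, so its mass under $\pi_t$ is at most $2^{1-\ell}/J$. For a leaf $v$ in group $j$,

$$\sum_{u\text{ leaf}}\min\{\pi_t(u),\pi_t(v)\}\le2^j\cdot2p(v)+\frac2J\le\frac6J\le\kappa\,\pi_t(o).$$

The branch $\{v\}$ thus starts at or below the cut-off level of $o$. By Lemma 2(a), $v$ cannot be returned. □

In part (b), each doubling of the dataset eliminates another group. With $a=1/2$, the error at time $N$ is $\Omega(\min\{1,\varepsilon(1+\log(N/m))\})$, which matches part (a) for large $m$. After $2^{J-1}m$ objects, everything is labeled as the center. With $a=5\varepsilon$, the accuracy ends at $5\varepsilon$, although every search reports confidence at least $1-\varepsilon$.

### 5.2 Smoothing Strategy

Theorem 1 suggests a repair: keep every branch well above its cut-off level. Given any estimate $\hat p$, define $\pi$ by

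$$\pi(u)=\frac{\hat p(u)}4+\frac1{4n}+\frac12\sum_{y\text{ adjacent to }u}\frac{\pi(y)}{\deg y}. \tag{4}$$

This is a personalized PageRank vector [13]. It is the law of a random walk started from an equal mixture of $\hat p$ and the uniform distribution, and stopped before each step with probability $1/2$. Eliminating leaves solves (4) in $O(n)$ arithmetic operations. Algorithm 1 adds this step to the learning procedure.

**Algorithm 1: Smoothed OIGS**

```
Input: tree T, noise bound e, allowed error δ ∈ (0,1)
1  choose ε such that κ = δ / (12 R ln(4n));
2  c(v) ← 0 for every node v;
3  for t = 0, 1, 2, ... do
4      p̂(v) ← (1 + c(v)) / (n + t) for every node v;
5      compute π from (4);
6      y ← common-rate OIGS on object t+1 with π, e, ε;
7      output y and set c(y) ← c(y) + 1;
```

**Theorem 6.** *Under bounded noise, for any distribution $\hat p$, common-rate OIGS with the prior (4) satisfies $\operatorname{err}(z)\le12R\kappa\ln(4n)$ for every target. Hence Algorithm 1 mislabels each object of an arbitrary stream with probability at most $\delta$. If the objects are drawn independently from $p$, its expected number of queries on object $t+1$ is at most*

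$$\frac2{\ln\alpha}\Big(H(p)+\ln\frac{4(n+t)}{(1-\delta)(t+1)}\Big),$$

*where $H$ is entropy in nats and $\alpha$ is evaluated at the threshold in line 1.*

*Proof.* By (4), every branch at $y$ has initial ratio at least $1/(2\deg y)$. Since $\kappa<1/2$, we get $\lambda_y=\kappa/\deg y$, and so $\lambda_y\rho_y(0)\le2\kappa$. Also $\pi(z)\ge1/(4n)$. By (2), at most $\ln(4n)$ nodes have $\rho_y(0)\ge2$. Thus $\Gamma(z)\le2\kappa\ln(4n)$, and Theorem 1 gives the error bound.

For independent objects, each label equals $v$ with conditional probability at least $x=(1-\delta)p(v)$. So $c(v)$ stochastically dominates a binomial variable $Y$ with parameters $t$ and $x$, for which $\mathbb E[1/(1+Y)]\le1/((t+1)x)$. Using $\pi\ge\hat p/4$ and Jensen's inequality,

$$\mathbb E\ln\frac1{\pi(v)}\le\ln\frac{4(n+t)}{(1-\delta)(t+1)p(v)}.$$

Averaging the cost bound of Section 2 over $v\sim p$ finishes the proof. □

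Since $e$ need only bound the noise, one may take $e\ge1/4$, which gives $R\le3$. The repair can increase the actual cost, because it lowers the threshold and makes the search examine branches that it previously skipped.

## 6 RELATED WORK

**Interactive Graph Search.** Tao et al. [15] introduced IGS. Li et al. [11] and Cong et al. [4] use a target distribution to reduce its cost, and propose learning that distribution from earlier labels. Cong et al. [3] brought this suggestion to the noisy setting. The search rule and the cost bound used here are theirs. Linghu et al. [12] learn worker expertise and task difficulty online. Dinitz and Dong [7] study inaccurate distributions in noiseless tree search, where the loss is in the number of queries.

**Noisy Search and Sequential Testing.** Stopping at a posterior threshold, with an average error guarantee, is classical [1]. Guarantees for every target in noisy search usually come from changing the procedure, for example through random shifts [2], further stages on a set of candidates [8, 9], or counting inconsistent answers [6]. We do not improve those query bounds. Our subject is the accuracy of the posterior stopping rule itself.

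The closest predecessor is [5, Lemma 3.11 of the cited preprint]. It treats vertex queries and the uniform prior, and combines a gambler's ruin estimate with a count of the occasions on which a wrong node is heavy. The proof of Theorem 2 shares this idea of counting opportunities for error.

**Learning from Generated Labels.** Shumailov et al. [14] show that models trained on their own output can lose rare events. Taori and Hashimoto [16] bound bias amplification in data feedback loops through a recursion similar in spirit to Theorem 5(a). Theorem 5(b) exhibits such a collapse in a search that has fresh human answers available for every object.

## 7 CONCLUSION

We have studied the accuracy of noisy interactive graph search when the true prior is unavailable. At a fixed common error rate, the uniform prior costs a tight factor of $\log n$ in error. Learning from returned labels can destroy the guarantee, and smoothing restores it for every target up to a logarithmic factor.

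The results are theoretical, and the collapse instances are very large, so we make no claim about the size of these effects on real datasets. Two questions remain open: whether the logarithm disappears on trees of bounded degree, and whether a logarithmic bound holds when OIGS uses node-dependent rates bounded away from zero.

## REFERENCES

[1] C. W. Baum and V. V. Veeravalli. 1994. A Sequential Procedure for Multihypothesis Testing. *IEEE Trans. Inf. Theory* 40, 6.

[2] M. Ben-Or and A. Hassidim. 2008. The Bayesian Learner is Optimal for Noisy Binary Search (and Pretty Good for Quantum as Well). In *Proc. IEEE FOCS*. 221–230.

[3] Q. Cong, J. Tang, K. Han, Y. Huang, L. Chen, and Y. M. Chee. 2022. Noisy Interactive Graph Search. In *Proc. ACM SIGKDD*.

[4] Q. Cong, J. Tang, Y. Huang, L. Chen, and Y. M. Chee. 2022. Cost-Effective Algorithms for Average-Case Interactive Graph Search. arXiv:2201.07944.

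[5] D. Dereniowski, A. Łukasiewicz, and P. Uznański. 2021. Noisy Searching: Simple, Fast and Correct. arXiv:2107.05753. Revised version in *Proc. STACS* 2025.

[6] D. Dereniowski, S. Tiegel, P. Uznański, and D. Wolleb-Graf. 2019. A Framework for Searching in Graphs in the Presence of Errors. In *Proc. SOSA*.

[7] M. Dinitz and B. Dong. 2026. Tree Search With Distributional Predictions. arXiv:2609.32260.

[8] E. Emamjomeh-Zadeh, D. Kempe, and V. Singhal. 2016. Deterministic and Probabilistic Binary Search in Graphs. In *Proc. ACM STOC*. 519–532.

[9] L. Gretta and E. Price. 2023. Sharp Noisy Binary Search with Monotonic Probabilities. arXiv:2311.00840.

[10] W. Hoeffding. 1963. Probability Inequalities for Sums of Bounded Random Variables. *J. Amer. Statist. Assoc.* 58, 13–30.

[11] Y. Li, X. Wu, Y. Jin, J. Li, and G. Li. 2020. Efficient Algorithms for Crowd-Aided Categorization. *Proc. VLDB Endowment* 13, 8, 1221–1233.

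[12] H. Linghu, Q. Cong, L. Feng, L. Chen, and J. Tang. 2026. Noisy Interactive Graph Search: An Uncertainty-Based Approach with Online Modeling of Latent Expertise and Difficulty. *Proc. VLDB Endowment* 19, 11, 3119–3132.

[13] L. Page, S. Brin, R. Motwani, and T. Winograd. 1999. *The PageRank Citation Ranking: Bringing Order to the Web*. Technical report, Stanford InfoLab.

[14] I. Shumailov, Z. Shumaylov, Y. Zhao, N. Papernot, R. Anderson, and Y. Gal. 2024. AI Models Collapse When Trained on Recursively Generated Data. *Nature* 631, 755–759.

[15] Y. Tao, Y. Li, and G. Li. 2019. Interactive Graph Search. In *Proc. ACM SIGMOD*. 1393–1410.

[16] R. Taori and T. Hashimoto. 2023. Data Feedback Loops: Model-driven Amplification of Dataset Biases. In *Proc. ICML*.

[17] J. Ville. 1939. *Étude critique de la notion de collectif*. Gauthier-Villars.
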